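# SQUARE-ROOT AND TWO-THIRDS LAWS FOR POLICY GRADIENTS WITH COMMUTING TOOL CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy-gradient variance can grow linearly with the number $m$ of tool calls even when the calls commute, and averaging over one verified swap leaves this growth intact. We determine how much variance must remain in terms of the expected number of *conflicts*: steps where two calls drawn from the policy fail to commute or lower each other's probability. We assume deterministic tools, rewards in $[0,1]$, and a softmax policy over finitely many calls whose logit Jacobian along a transcript has spectral norm at most $L$. Suppose the policy ignores the order of certified pairs and has at most $\bar K\in[1,m]$ expected conflicts. We give an unbiased estimator with variance at most $18L^2\sqrt{m\bar K}$ that uses $O(m)$ certificates and policy evaluations and one backward pass. Polynomially many swaps reduce the variance to $O(L^2m^{1/3}\bar K^{2/3})$, without any mixing assumption. At their respective certificate budgets, both rates are asymptotically minimax optimal up to constants, among algorithms that observe one on-policy rollout per task and probe the environment through adjacent-swap certificates. Both estimators stay unbiased for order-sensitive policies, with explicit additional terms in the bounds.

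## 1 INTRODUCTION

Many decisions made by a tool-using agent only settle which of several compatible calls comes first. A policy gradient nevertheless receives a noisy contribution from each of them. The cost of learning can therefore depend on the length of a workflow even when few of its steps involve a real choice.

Pairwise Workflow Policy Optimization (PWPO; Anonymous, 2027) introduced a way to use this redundancy. It certifies by replay that two adjacent calls commute, and averages the scores of the two transcripts. That work asks when the reduction in variance repays its cost, and leaves tractable aggregation over larger sets of orders open. Its guarantees do not say whether commutation can change the dependence of variance on the horizon.

We show that it can, and that a single transcript with its immediate neighbors is enough. When two calls commute and neither suppresses the other, the credit owed to the first decision can be collected at the second. Repeating this transfer averages each decision's noise over many later steps. We measure the obstruction by the expected number $K$ of conflicts.

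The results below assume deterministic tools, bounded rewards, a logit Jacobian of norm at most $L$, a policy that ignores the order of certified pairs, and $K\le\bar K$ with $1\le\bar K\le m$.

- **A square-root law at constant overhead.** The *carried score* is unbiased, needs no critic, and has variance $O(L^2\sqrt{m\bar K})$. Overhead is counted in certificates and evaluations of the call distribution. PWPO can have variance $\Omega(L^2m)$ with $\bar K=1$ (Section 3 and Theorem 1).
- **A two-thirds law for aggregation over all orders.** Full aggregation has variance $O(L^2m^{1/3}\bar K^{2/3})$. A polynomial-time estimator attains this bound even when the swap chain mixes slowly (Theorem 2).
- **Matching lower bounds.** With one on-policy rollout per task and $km$ adaptively chosen certificates per rollout, $k\ge1$, the asymptotic worst-case error per rollout is $\Omega(L^2\max\{\sqrt{m\bar K/k},\,m^{1/3}\bar K^{2/3}\})$. This includes biased algorithms (Theorem 3).

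## 2 RELATED WORK

**Marginalizing equivalent executions.** Marginal policy gradients average over actions with the same effect (Eisenach et al., 2019), and PWPO applies this principle to certified pairs. Xie et al. (2026) compute exact unordered-slate probabilities for policies that depend only on the selected set. Their dynamic program is exponential in the slate size, which they prove necessary for deterministic exact computation. Our estimators never compute the probability of a class of orders.

**Control variates and perturbation analysis.** Reversible Markov kernels yield zero-mean control variates (Dellaportas & Kontoyiannis, 2012). Shi et al. (2022) use them for discrete gradient estimation with learned test functions. Our unbiasedness argument is an instance of this principle; the new parts are an explicit test function and its variance bound. Propagating a perturbation through commuting events goes back to perturbation analysis of discrete-event systems (Glasserman, 1991; Fu & Hu, 1997). Our recursion resembles an eligibility trace with truncated ratios (Munos et al., 2016), but its ratios compare consecutive steps of one policy.

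**Hindsight and minimax rates.** Hindsight credit assignment uses the law of an action given the outcome (Harutyunyan et al., 2019). We bound how far that law can move when few conflicts occur. The interpolation step follows the pattern of improved Sobolev inequalities (Ledoux, 2003). The exponents $1/2$ and $2/3$ also separate linear from nonlinear estimation of functions of bounded variation (Donoho & Johnstone, 1998). Huang & Jiang (2020) give Cramér–Rao bounds for policy gradients; our lower bound also accounts for information gained from certificates.

## 3 PRELIMINARY STUDY

**Does pair averaging shorten the effective horizon?** Take two commuting calls, $0$ and $1$, and an odd horizon $m$. At step $t$, give call $1$ the logit $L\theta_t$ and call $0$ the logit zero. Set $\theta=0$, so the calls $a_t$ are independent fair bits, and let the reward be their majority.

Every coordinate of the trajectory score is $\pm L/2$. PWPO alters at most two of them. With any baseline independent of the rollout, its gradient estimate therefore has second moment at least $L^2(m-2)/16$, although $\|\nabla J\|^2\le L^2/8$.

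**Later calls can stand in for earlier ones.** Here $\mathbb E[Ra_t]=\mathbb E[Ra_s]$ for all $s$. Replacing $a_t$ in the score by an average of $\ell$ later calls preserves the mean and divides that coordinate's second moment by $\ell$. A general method must do this when the call distribution changes with the history and swaps fail at unknown places.

## 4 METHOD

**Overview.** We first define conflicts. We then build an estimator that carries credit forward along one transcript, and a second that also explores reorderings. All proofs are in Appendix A.

### 4.1 CERTIFICATES AND CONFLICTS

**Interaction and policy.** A random task $x$ fixes a deterministic environment. A transcript $\tau=(a_1,\dots,a_m)$, with $m\ge2$, consists of calls from a finite set $\mathcal A$. Shorter episodes are padded with a forced null call. Write $h_t=(a_1,\dots,a_t)$ and let $p$ be the transcript law. The state determines which calls are admissible, and the final state determines the reward $R\in[0,1]$. The objective is $J(\theta)=\mathbb ER$. Expectations include the task, and every conditioning includes $x$.

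The policy $\pi_t=\pi_\theta(\cdot\mid h_{t-1})$ is a softmax over admissible calls. Let $\Phi_t$ be the matrix whose column $a$ is the gradient of the logit of $a$ at $h_{t-1}$, with zero columns for inadmissible calls. If $e_a$ is the indicator vector of $a$, the trajectory score is $\psi=\sum_t\Phi_t(e_{a_t}-\pi_t)$. We assume that differentiation commutes with the task expectation.

**Assumption 1.** On every transcript, $\|\sum_t\Phi_tv_t\|^2\le L^2\sum_t\|v_t\|^2$ for all $v_1,\dots,v_m\in\mathbb R^{\mathcal A}$.

A tabular policy that never revisits a row has $L=1$. In general, Assumption 1 gives $\mathbb E\psi\psi^\top\preceq (L^2/2)I$ and $\mathbb E\|\psi\|^2\le L^2m$. Thus $L$ bounds the signal, while the noise can be $m$ times larger in squared norm.

**Conflicts.** As in PWPO, a symmetric certificate $\chi_h(a,b)\in\{0,1\}$ accepts only if $hab$ and $hba$ are admissible, give each call the same output, and reach the same state. For distinct calls admissible at $h$, put

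$$\gamma_h(a,b)=\chi_h(a,b)\min\left\{1,\ \frac{\pi(b\mid ha)}{\pi(b\mid h)},\ \frac{\pi(a\mid hb)}{\pi(a\mid h)}\right\}. \tag{1}$$

Set $\gamma_h=0$ in all other cases and at the last step. The *expected number of conflicts* is

$$K=\sum_{t=1}^m\epsilon_t,\qquad \epsilon_t=\mathbb E\sum_{a\ne b}\pi_t(a)\pi_t(b)\bigl(1-\gamma_{h_{t-1}}(a,b)\bigr). \tag{2}$$

For example, suppose an agent must finish a fixed sequence of batches of independent calls, choosing within each batch by a random-utility rule. Removing an option never lowers the probability of another (Block & Marschak, 1960). Hence $K=0$, although swaps between batches are rejected.

**Order sensitivity.** Write $\tau=hab\xi$, with $a=a_t$ and $b=a_{t+1}$, and let $u=p(\xi\mid hab)$ and $u'=p(\xi\mid hba)$. Define

$$\alpha_t=\gamma_h(a,b)\frac{\pi_t(b)}{\pi_{t+1}(b)},\qquad \delta_t=\frac{u-u'}{u+u'},\qquad \Delta_q=\sum_{t<m}\mathbb E\bigl[\alpha_t|\delta_t|^q\bigr], \tag{3}$$

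with $\delta_t=0$ when $\alpha_t=0$. A policy is *order-blind* if a certified swap never changes its later call distributions. Policies that depend only on the task, the step and the state are order-blind. For an order-blind policy, $\Delta_1=\Delta_2=0$.

**Valid scores.** Let $C$ be the class of transcripts reachable from $\tau$ by certified swaps. Full aggregation uses $\bar\psi=\mathbb E[\psi\mid C]$. Call a random vector $S$ a *valid score* if $\mathbb E[S\mid C]=\bar\psi$.

Let $\beta\in[0,1]$ be a baseline independent of the rollout and of $S$ given the task, such as the leave-one-out baseline. Since $R$ is constant on $C$, the estimate $(R-\beta)S$ is unbiased for $\nabla J$. Its variance is at most $\mathbb E\|S\|^2$.

### 4.2 THE CARRIED SCORE

Let $r_t(b)=\min\{1,\pi_t(b)/\pi_{t+1}(b)\}$ when both probabilities are positive, and $r_t(b)=0$ otherwise. Fix $\lambda\in[0,1)$ and maintain one vector per call:

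$$D_1(b)=\Phi_1e_b,\qquad D_{t+1}(b)=\Phi_{t+1}e_b+\lambda\,r_t(b)\bigl[D_t(b)-D_t(a_t)\bigr]. \tag{4}$$

Put $d_t=D_t(a_{t+1})-D_t(a_t)$ and draw $j$ uniformly from $\{1,\dots,m-1\}$. The *carried score* is

$$S_\lambda=\psi+\lambda\sum_{t<m}\alpha_td_t-\lambda(m-1)\,\alpha_j\delta_jd_j. \tag{5}$$

The last term vanishes for order-blind policies.

Each $\alpha_t$ needs one certificate and one extra evaluation of the call distribution. Computing $\delta_j$ requires rescoring one suffix. The total is $m-1$ certificates and at most $2m$ extra evaluations. Running the transpose of (4) expresses $S_\lambda$ as $\sum_t\Phi_tv_t$ in $O(m|\mathcal A|)$ scalar operations. One backward pass on the sampled transcript then suffices.

**Theorem 1 (Square-root law).** *For every policy in Section 4.1 and every $\lambda\in[0,1)$, $S_\lambda$ is a valid score. Suppose Assumption 1 holds and $K+m\Delta_2\le\bar K$, where $0<\bar K\le m$. With $\lambda=1-\sqrt{\bar K/m}$,*

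$$\mathbb E\|S_\lambda\|^2\le18L^2\sqrt{m\bar K}. \tag{6}$$

*If, in addition, every one-step score has norm at most $G$, then $\mathbb E\|S_\lambda\|^2\le36G^2m$.*

*Proof sketch.* The estimator telescopes into a martingale multiplied by $1-\lambda$ and a sum of errors caused by conflicts. Symmetry of $\gamma$ makes nonadjacent errors orthogonal. The two parts have second moments of order $L^2m(1-\lambda)$ and $L^2K/(1-\lambda)$, which the choice of $\lambda$ balances. □

The final bound in Theorem 1 retains the usual guarantee, up to a constant, when parameter sharing makes $L$ large.

Definition (1) also counts the dilution that occurs when a call enables new competitors. The following variant avoids this.

**Corollary 1 (Unnormalized weights).** *Let $\Lambda(h)\in[1,\kappa]$ be a known function. Replace $\pi(\cdot\mid h)$ by $\Lambda(h)\pi(\cdot\mid h)$ at every history in (1). Replace the $1$ in $r_t$ by $\Lambda(h_t)/\Lambda(h_{t-1})$. Theorem 1 then holds for the resulting $K$ and $\Delta_2$, with both bounds multiplied by $\kappa^3$.*

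Suppose the softmax normalizer varies by a factor of at most $\kappa$, and executing a call never lowers the logit of a call that commutes with it. Taking $\Lambda$ proportional to the normalizer makes $K$ count only failed certificates and the last step.

### 4.3 AGGREGATION OVER ALL ORDERS

Let $P_t$ be the Markov kernel that swaps positions $t$ and $t+1$ with probability $\bar\alpha_t=\alpha_t\min\{1,u'/u\}$. Define

$$Q_t=I-\frac1{2m}\sum_{s=t}^{m-1}(I-P_s),\qquad M=2m^5. \tag{7}$$

The kernel $Q_t$ preserves $h_{t-1}$ and $C$. For each $t$, make $m$ independent $M$-step runs of $Q_t$ from $\tau$. Let $\widehat H_t$ be the average of $e_{a_t}-\pi_t$ over their endpoints, and set $S_{\rm all}=\sum_t\Phi_t\widehat H_t$. This takes at most $2m^7$ swap attempts and one backward pass. We have not optimized the polynomial.

**Theorem 2 (Two-thirds law).** *$S_{\rm all}$ is a valid score. Suppose Assumption 1 holds and $K+\Delta_1\le\bar K$, where $1\le\bar K\le m$. For a universal constant $c_1$,*

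$$\mathbb E\|\bar\psi\|^2\le\mathbb E\|S_{\rm all}\|^2\le c_1L^2m^{1/3}\bar K^{2/3}. \tag{8}$$

*Proof sketch.* Move each of $\ell$ consecutive calls back toward position $t$ by reversible swaps. Except when a conflict or an order-sensitive rejection intervenes, the calls that arrive are independent draws from $\pi_t$. Hence the mean of $\widehat H_t$ given $\tau$ is a concentrated vector of size $\ell^{-1/2}$, plus an error of average mean size $O(\ell\bar K/m)$. This holds for all $\ell$ simultaneously, and interpolation gives the exponent $2/3$. □

## 5 OPTIMALITY AND CONSEQUENCES

### 5.1 RQ1: CAN ANY ALGORITHM DO BETTER?

An algorithm receives one on-policy rollout and its reward from each of $n$ independent tasks. It may evaluate and differentiate the policy without limit. Its only other access to the environments is through at most $nkm$ certificate bits, requested adaptively at arbitrary histories of these tasks. It may be randomized and biased.

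Let $\mathcal R_n(k)$ be the minimax mean squared error for $\nabla J$. The worst case ranges over instances with horizon $m$, an order-blind policy, Assumption 1, and $K\le\bar K$.

**Theorem 3 (Both laws are sharp).** *There is a universal $c_2>0$ such that, for $m\ge2$, $1\le\bar K\le m$ and $1\le k\le\infty$,*

$$\liminf_{n\to\infty}n\,\mathcal R_n(k)\ \ge\ c_2L^2\max\left\{\sqrt{m\bar K/k},\ m^{1/3}\bar K^{2/3}\right\}. \tag{9}$$

*Consequently, for all sufficiently large $n$ and up to universal constants,*

$$\mathcal R_n(1)\asymp\frac{L^2\sqrt{m\bar K}}n,\qquad \mathcal R_n(\infty)\asymp\frac{L^2m^{1/3}\bar K^{2/3}}n. \tag{10}$$

*Proof sketch.* The environment records a randomly rounded running count of one call. A swap fails only when it crosses a rounding threshold. Regular thresholds let the reward depend on many separate windows while creating few conflicts. Hidden independent thresholds allow still more windows unless the algorithm spends certificates to locate them. □

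### 5.2 RQ2: DO LARGER SETS OF ALTERNATIVES JUSTIFY THEIR COST?

Suppose a rollout and its backward pass cost $\Theta(m)$, while a certificate or policy evaluation costs $\Theta(1)$. By (9), an algorithm that spends $km$ certificates per rollout has asymptotic worst-case cost–error product $\Omega(\sqrt k\,mL^2\sqrt{m\bar K})$. The carried score attains this order at $k=1$. Reaching the two-thirds rate requires $k=\Omega((m/\bar K)^{1/3})$.

**Takeaway 1.** In this model, certifying each boundary once is optimal for total cost, up to a constant. When only rollouts are costly, further aggregation improves the worst-case error by a factor of order $(m/\bar K)^{1/6}$.

### 5.3 RQ3: DOES THE GAIN EXTEND TO TRAINING?

**Corollary 2.** *Suppose the logits are affine in $\theta$, Assumption 1 holds, and $K+m\Delta_2\le\bar K\in(0,m]$ at every iterate. Stochastic gradient ascent with the carried score, a suitable constant step size, and $n\ge18L^4\sqrt{m\bar K}/\zeta^4$ fresh rollouts gives $\mathbb E\|\nabla J\|^2\le\zeta^2$ at a uniformly chosen iterate.*

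**Takeaway 2.** While conflicts and order sensitivity stay small, $\sqrt{m\bar K}$ replaces the factor $m$ in the standard rollout bound.

## 6 CONCLUSION

For order-blind policies with a bounded logit Jacobian, the horizon and the conflict count determine the worst-case gradient noise in our observation model. The effective horizon is $\sqrt{m\bar K}$ with one certificate per boundary and $m^{1/3}\bar K^{2/3}$ with unlimited certification.

The gains require few conflicts and low order sensitivity. We report no experiments and do not claim that current language agents meet these conditions. When calls span many tokens, evaluating the call distribution requires scoring several candidates, so a saving in rollouts need not be a saving in model computation. The optimal dependence on $\Delta_1$ and $\Delta_2$ remains open. So does the value of stronger access, such as certificates for whole blocks or several rollouts on one task.

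## REFERENCES

Anonymous. Pairwise workflow policy optimization for tool-using language agents. Under review at *ICLR*, 2027.

H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

P. Dellaportas and I. Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *JRSS B*, 2012.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

C. Eisenach, H. Yang, J. Liu, and H. Liu. Marginal policy gradients. In *ICLR*, 2019.

M. Fu and J.-Q. Hu. *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*. Kluwer, 1997.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

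P. Glasserman. *Gradient Estimation via Perturbation Analysis*. Kluwer, 1991.

A. Harutyunyan et al. Hindsight credit assignment. In *NeurIPS*, 2019.

J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. In *ICML*, 2020.

M. Ledoux. On improved Sobolev embedding theorems. *Mathematical Research Letters*, 2003.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

R. Munos, T. Stepleton, A. Harutyunyan, and M. Bellemare. Safe and efficient off-policy reinforcement learning. In *NeurIPS*, 2016.

J. Shi, Y. Zhou, J. Hwang, M. Titsias, and L. Mackey. Gradient estimation with discrete Stein operators. In *NeurIPS*, 2022.

Z. Xie, S. Xiang, H. He, and D. Liu. Quotient DAGs for off-policy evaluation: Forward-flow importance sampling and exact slate propensities. arXiv:2605.29500, 2026.

## A PROOFS

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

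### A.1 TWO LOCAL IDENTITIES

**Lemma 1 (Swap symmetry).** *The quantities $p(\tau)\alpha_t(1-\delta_t)$ and $p(\tau)\bar\alpha_t$ are unchanged by a certified swap at $t$. In particular, $P_t$ is reversible for $p$. Moreover, $\mathbb E[\alpha_t-\bar\alpha_t]=\mathbb E[\alpha_t|\delta_t|]$.*

*Proof.* For $\tau=hab\xi$ we have $p(\tau)\alpha_t=\omega u$, where
$$\omega=p(h)\,\pi(a\mid h)\,\pi(b\mid h)\,\gamma_h(a,b)$$
is symmetric in $a,b$. The swap exchanges $u$ and $u'$. The two quantities equal $2\omega uu'/(u+u')$ and $\omega\min\{u,u'\}$, so both are unchanged. Each unordered pair of transcripts contributes $\omega|u-u'|$ to each expectation in the last claim. □

For $t<m$ and $b\ne a_t$, define

$$\nu_t(b)=\pi_t(b)-\pi_{t+1}(b)r_t(b)+\mathbf 1\{a_{t+1}=b\}\bigl(r_t(b)-\alpha_t\bigr). \tag{A.1}$$

For $b\ne a_m$, let $\nu_m(b)=\pi_m(b)$. Set $\nu_t(a_t)=0$ and $|\nu_t|=\sum_b\nu_t(b)$.

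**Lemma 2 (Conflict measure).** *The measure $\nu_t$ is nonnegative, is supported on calls admissible at $h_{t-1}$, and has mass at most $2$. For $b\ne a_t$,*

$$\mathbb E[\nu_t(b)\mid h_t]=\pi_t(b)\bigl(1-\gamma_{h_{t-1}}(a_t,b)\bigr). \tag{A.2}$$

*Hence $\mathbb E|\nu_t|=\epsilon_t$.*

*Proof.* The case $t=m$ is immediate. For $t<m$, definition (1) gives

$$\gamma_{h_{t-1}}(a_t,b)\,\pi_t(b)\le\pi_{t+1}(b)r_t(b)\le\pi_t(b). \tag{A.3}$$

Thus $\alpha_t\le r_t(a_{t+1})\le1$. Both parts of (A.1) are therefore nonnegative, have mass at most one, and vanish where $\pi_t(b)=0$. The conditional mean of the indicator term is $\pi_{t+1}(b)r_t(b)-\gamma_{h_{t-1}}(a_t,b)\pi_t(b)$, which proves (A.2). □

### A.2 THE SQUARE-ROOT LAW

*Complete proof of Theorem 1.* **Validity.** Averaging over $j$ gives
$$\mathbb E[S_\lambda\mid\tau]=\psi+\lambda\sum_{t<m}\alpha_t(1-\delta_t)d_t.$$
The function $D_t$ depends only on $h_{t-1}$, so a swap at $t$ changes the sign of $d_t$. By Lemma 1, the terms $p(\tau)\alpha_t(1-\delta_t)d_t$ cancel in pairs within each class.

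**Size of the carried vectors.** Up to an additive vector independent of $b$, the last term of (4) is
$$\lambda\bigl[r_t(b)D_t(b)+(1-r_t(b))D_t(a_t)\bigr].$$
The bracket is a convex combination of values of $D_t$ at admissible calls. By induction, for admissible $b,b'$,

$$D_t(b)-D_t(b')=\sum_{s\le t}\lambda^{t-s}\Phi_s(\mu_s-\mu'_s), \tag{A.4}$$

where $\mu_s,\mu'_s$ are probability vectors on the calls admissible at step $s$. Since $\|\mu_s-\mu'_s\|^2\le2$, Assumption 1 gives

$$\|D_t(b)-D_t(b')\|^2\le\Gamma,\qquad \Gamma=\frac{2L^2}{1-\lambda}. \tag{A.5}$$

If one-step scores are bounded by $G$, then $\|\Phi_s(\mu_s-\mu_s')\|\le2G$. In that case (A.5) also holds with $\Gamma=4G^2/(1-\lambda)^2$.

**Telescoping.** Define
$$U_t(b)=D_t(b)-\sum_a\pi_t(a)D_t(a),\qquad W_t=\sum_b\nu_t(b)\bigl[U_t(b)-U_t(a_t)\bigr].$$
Because $U_t$ has mean zero under $\pi_t$,
$$\sum_b\pi_{t+1}(b)r_t(b)\bigl[U_t(b)-U_t(a_t)\bigr]=-U_t(a_t)-\sum_b\bigl(\pi_t(b)-\pi_{t+1}(b)r_t(b)\bigr)\bigl[U_t(b)-U_t(a_t)\bigr].$$
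Centering (4) under $\pi_{t+1}$ and evaluating at $a_{t+1}$ therefore gives
$$U_{t+1}(a_{t+1})=\Phi_{t+1}(e_{a_{t+1}}-\pi_{t+1})+\lambda\bigl[U_t(a_t)+\alpha_td_t+W_t\bigr].$$
Sum over $t<m$, and use $U_1(a_1)=\Phi_1(e_{a_1}-\pi_1)$ and $W_m=-U_m(a_m)$. The result is

$$\psi+\lambda\sum_{t<m}\alpha_td_t=(1-\lambda)\sum_{t\le m}U_t(a_t)-\lambda\sum_{t\le m}W_t. \tag{A.6}$$

**Second moments.** The vectors $U_t(a_t)$ are martingale differences. A variance is half the expected squared distance between independent copies, so each has second moment at most $\Gamma/2$.

By (A.2) and the symmetry of $\gamma$,
$$\mathbb E[W_t\mid h_{t-1}]=\sum_{a\ne b}\pi_t(a)\pi_t(b)\bigl(1-\gamma_{h_{t-1}}(a,b)\bigr)\bigl[U_t(b)-U_t(a)\bigr]=0.$$
For $t<m$, $W_t$ is determined by $h_{t+1}$. Hence the $W_t$ with indices of the same parity are orthogonal. Lemma 2 gives $\mathbb E\|W_t\|^2\le\Gamma\,\mathbb E|\nu_t|^2\le2\Gamma\epsilon_t$. Splitting the sum by parity yields $\mathbb E\|\sum_tW_t\|^2\le4\Gamma K$.

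The last term of (5) has second moment at most $(m-1)\Gamma\sum_t\mathbb E[\alpha_t^2\delta_t^2]\le m\Gamma\Delta_2$. Combining the three bounds,

$$\|S_\lambda\|_{L^2}\le\sqrt\Gamma\left[(1-\lambda)\sqrt{m/2}+2\sqrt K+\sqrt{m\Delta_2}\right]\le\bigl(2^{-1/2}+\sqrt5\bigr)\sqrt{\Gamma\bar K}. \tag{A.7}$$

Thus $\mathbb E\|S_\lambda\|^2\le9\Gamma\bar K$. The two values of $\Gamma$ give the two claims. □

*Proof of Corollary 1.* The new $\gamma$ is symmetric, so the validity argument is unchanged. Inequality (A.3) still holds, and hence so do (A.2) and (A.6). Now $r_t(b)$ is $\Lambda(h_t)/\Lambda(h_{t-1})$ times a number in $[0,1]$. These ratios telescope, multiplying the $s$th term of (A.4) by $\Lambda(h_{t-1})/\Lambda(h_{s-1})\le\kappa$. Thus $\Gamma$ grows by at most $\kappa^2$. Finally, $\alpha_t\le\kappa$ and $|\nu_t|\le2\kappa$, which cost one further factor $\kappa$ in the second moments. □

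### A.3 THE TWO-THIRDS LAW

Put $\tilde\epsilon_i=\epsilon_i+\mathbb E[\alpha_i|\delta_i|]$, so that $\sum_{i<m}\tilde\epsilon_i\le\bar K$. Fix $t$. For each $s\in\{t,\dots,m\}$, start from $\tau$ and apply $P_{s-1},P_{s-2},\dots,P_t$ in that order, using fresh randomness. Let $X_s$ be the call that ends at position $t$. In particular, $X_t=a_t$.

**Lemma 3 (Independent draws within one rollout).** *There are calls $Y_t,\dots,Y_m$, independent with law $\pi_t$ given $h_{t-1}$, such that $\Pr(X_s\ne Y_s)\le\sum_{i=t}^{s-1}\tilde\epsilon_i$.*

*Proof.* Define an *ideal step* at boundary $i$, depending only on $h_i$, an input call $b$, and fresh randomness. If $b\ne a_i$, it keeps $b$ with probability $r_i(b)$. In all remaining cases it draws from the law proportional to

$$\pi_i(a_i)e_{a_i}+\sum_{b'\ne a_i}\bigl(\pi_i(b')-\pi_{i+1}(b')\bigr)_+e_{b'}. \tag{A.8}$$

If $b\sim\pi_{i+1}$, the kept mass at $b'\ne a_i$ is $\min\{\pi_i(b'),\pi_{i+1}(b')\}$. The measure (A.8) is exactly the remainder of $\pi_i$. The output therefore has law $\pi_i$, whatever the value of $a_i$.

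Obtain $Y_s$ from $a_s$ by ideal steps at $s-1,\dots,t$. The variables $Y_t,\dots,Y_{s-1}$ are determined by $h_{s-1}$ and their own auxiliary randomness. Conditional on these, $a_s\sim\pi_s$, and hence $Y_s\sim\pi_t$. This proves independence.

Couple the real and ideal steps by using the same uniform variable for their acceptance decisions. Just before the real step at $i$, the current transcript has law $p$ by Lemma 1, and its first $i$ calls are still $h_i$. Feed its call $b$ at position $i+1$ to the ideal step. The real step leaves $b$ at position $i$ if it accepts, and $a_i$ otherwise.

The two outputs can differ in only two ways. Either $b\ne a_i$ and the uniform variable lies between $\bar\alpha_i$ and $r_i(b)$, or the ideal step draws a call other than $a_i$ from (A.8). The total probability is at most
$$\mathbb E|\nu_i|+\mathbb E[\alpha_i-\bar\alpha_i]=\tilde\epsilon_i.$$
If neither happens at any boundary, then $X_s=Y_s$. A union bound finishes the proof. □

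Write $f_t=e_{a_t}-\pi_t$ and $H_t=Q_t^Mf_t$. Then $\|f_t\|_{L^2}\le1$, and both vectors have norm at most $\sqrt2$ pointwise.

**Lemma 4 (Approximate invariance).** *For $t\le s\le m$, $\|H_t-Q_t^MP_{s-1}\cdots P_tf_t\|_{L^2}\le1/m$.*

*Proof.* Each $P_i$ is a self-adjoint contraction, so $0\preceq Q_t\preceq I$. For $t\le i<m$,
$$(I-P_i)^2\preceq2(I-P_i)\preceq4m(I-Q_t).$$
It follows that
$$\|Q_t^M(I-P_i)\|_{\rm op}^2\le4m\max_{0\le q\le1}q^{2M}(1-q)\le\frac{2m}M=m^{-4}.$$
Apply this bound to each term of $f_t-P_{s-1}\cdots P_tf_t=\sum_{i=t}^{s-1}(I-P_i)P_{i-1}\cdots P_tf_t$. □

*Complete proof of Theorem 2.* The kernel $Q_t$ preserves $p$, $C$ and $\Phi_t$. Hence $\mathbb E[\Phi_t\widehat H_t\mid C]=\mathbb E[\Phi_tf_t\mid C]$, which proves validity. Jensen's inequality gives the first inequality in (8).

Let $T$ be an independent uniform index in $\{1,\dots,m\}$, and put $\varrho=\bar K/m\in[1/m,1]$. Averaging $m$ runs gives $\mathbb E\|\widehat H_t\|^2\le\mathbb E\|H_t\|^2+1/m$. By Assumption 1,

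$$\mathbb E\|S_{\rm all}\|^2\le L^2\bigl(1+m\,\mathbb E\|H_T\|^2\bigr). \tag{A.9}$$

**A decomposition at every scale.** Fix an integer $\ell\ge1$. For $t\le m-\ell+1$, use Lemma 3 to define
$$\bar Y_t=\frac1\ell\sum_{s=t}^{t+\ell-1}(e_{Y_s}-\pi_t),\qquad A_t=Q_t^M\,\mathbb E[\bar Y_t\mid\tau].$$
For the remaining indices, of which there are at most $\ell-1$, let $A_t=0$.

Given $h_{t-1}$, the norm $\|\bar Y_t\|$ has mean at most $\ell^{-1/2}$. Changing one of its independent inputs changes it by at most $\sqrt2/\ell$. The bounded-differences inequality (McDiarmid, 1989) gives $\Pr(\|\bar Y_t\|>\ell^{-1/2}+v)\le e^{-\ell v^2}$. Conditional expectation and $Q_t$ both contract $L^6$, so for a universal $c_0$,

$$\mathbb E\|A_T\|^6\le c_0\ell^{-3}. \tag{A.10}$$

Since $P_{s-1}\cdots P_tf_t=\mathbb E[e_{X_s}-\pi_t\mid\tau]$, Lemmas 3 and 4 give, for $t\le m-\ell+1$,
$$\mathbb E\|H_t-A_t\|\le\frac1m+\sqrt2\sum_{i=t}^{t+\ell-2}\tilde\epsilon_i.$$
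For the remaining indices this expectation is at most one. Averaging over $t$ yields

$$\mathbb E\|H_T-A_T\|\le\frac\ell m+\sqrt2\,\ell\varrho\le3\ell\varrho. \tag{A.11}$$

**Interpolation.** The vector $H_T$ does not depend on $\ell$. For $0<v\le1$, choose $\ell=\lceil(\varrho v^5)^{-1/4}\rceil\le2(\varrho v^5)^{-1/4}$. Markov's inequality with (A.10) and (A.11) gives
$$\Pr(\|H_T\|>2v)\le\frac{c_0}{\ell^3v^6}+\frac{3\ell\varrho}v\le(c_0+6)\,\varrho^{3/4}v^{-9/4}.$$
The probability vanishes for $v>1$. Splitting the integral at $v=\varrho^{1/3}$,
$$\mathbb E\|H_T\|^2=\int_0^\infty8v\Pr(\|H_T\|>2v)\,dv\le\bigl(4+32(c_0+6)\bigr)\varrho^{2/3}.$$
Substitute this into (A.9) and use $m\varrho^{2/3}\ge1$. □

### A.4 THE LOWER BOUNDS

We use the following form of the van Trees inequality (Gill & Levit, 1995). Consider a finite observation whose law is smooth, with fixed support, in $\eta\in[-\eta_0,\eta_0]^B$. If the trace of its Fisher information is at most $\mathcal I$ throughout the cube, then every estimator satisfies

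$$\sup_\eta\mathbb E\|\widehat\eta-\eta\|^2\ge\frac{B^2}{\mathcal I+10B/\eta_0^2}. \tag{A.12}$$

This follows from the scalar inequality with independent cosine-squared priors and Cauchy–Schwarz. It bounds the Bayes risk, so it also covers randomized algorithms by conditioning on their seed.

*Complete proof of Theorem 3.* **Common construction.** Use the policy of Section 3 at $\theta=0$, for any $m\ge2$. By scaling, take $L=1$. Tool outputs are empty, and all tasks have the same instruction. Put $N_t=a_1+\dots+a_t$.

A task hides bits $Z_{t,o}$ for $1\le t\le m$ and $0\le o<m$, together with an independent uniform variable $\upsilon\in[0,1]$. For a scale $w\ge1$, let
$$\widehat N_t=w\sum_{o<N_t}Z_{t,o},\qquad\widehat N_0=0.$$
The state after $t$ calls is $(N_t,\widehat N_1,\dots,\widehat N_t)$, and the certificate tests equality of states. Distinct calls at positions $t,t+1$ commute exactly when $Z_{t,N_{t-1}}=0$. Each certificate thus reveals at most one hidden bit, and

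$$K=\frac12+\frac12\sum_{t<m}\mathbb EZ_{t,N_{t-1}}. \tag{A.13}$$

We will choose bounded functions $F=(F_1,\dots,F_B)$ of the final state and set
$$R=\mathbf 1\{\upsilon\le\tfrac12+\langle\eta,F\rangle\}.$$
For sufficiently small $\eta$, we have $\nabla J=\sum_i\eta_i\nabla_\theta\mathbb EF_i$. Both constructions below have the following properties for an integer $\ell$.

1. $K\le\bar K$ and $B\ge m/(4\ell)$.
2. The vectors $\nabla_\theta\mathbb EF_i$ have disjoint supports of size at most $2\ell$, and each has coordinate sum $\ell/4$.
3. On a cube whose size does not depend on $n$, the observations of every algorithm have information trace at most $10nm$.

By property 2, these vectors are orthogonal with squared norms at least $\ell/32$. Projecting a gradient estimate onto their span gives an estimate of $\eta$. Then (A.12) yields

$$\liminf_{n\to\infty}n\,\mathcal R_n(k)\ge\frac\ell{32}\cdot\frac{B^2}{10m}\ge\frac m{5120\,\ell}. \tag{A.14}$$

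**Regular thresholds.** Let $\ell=\lceil(m/\bar K)^{2/3}\rceil\le m$, $w=\lceil\sqrt\ell\,\rceil$ and $B=\lfloor m/\ell\rfloor$. Draw independent uniform residues $o_1,\dots,o_B$ modulo $w$. Set $Z_{i\ell,o}=\mathbf 1\{o\equiv o_i\pmod w\}$, and set all other bits to zero. By (A.13), $K\le\frac12+m/(2\ell^{3/2})\le\bar K$. Define
$$F_i=\widehat N_{i\ell}-\widehat N_{(i-1)\ell}-\ell/2.$$

Given $\tau$, the variables $\widehat N_{i\ell}$ are independent with means $N_{i\ell}$. Each takes at most two values, which are $w$ apart, so its variance is at most $w^2/4\le\ell$. Since $\partial_{\theta_t}\mathbb Ea_t=1/4$, property 2 holds. Also, $\mathbb EF_i^2\le9\ell/4$.

Reveal every bit $Z_{t,o}$, so that certificates add no information. At $\eta=0$, one task has information trace $4\mathbb E\|F\|^2\le9m$. Continuity gives property 3. Since $\ell\le2(m/\bar K)^{2/3}$, (A.14) proves the second term of (9) for every $k$.

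**Hidden independent thresholds.** Let $k<\infty$, $w=m/\bar K$ and $\ell=\lceil\sqrt{kw}\,\rceil\le2\sqrt{kw}$. If $2\ell>m$, then $\sqrt{m\bar K/k}<4$ and the preceding bound suffices. Otherwise let $B=\lfloor m/(2\ell)\rfloor$, and take all bits independent with mean $1/w$. Again (A.13) gives $K\le\bar K$. Define
$$F_i=\frac1\ell\sum_{t=2(i-1)\ell+1}^{(2i-1)\ell}\bigl(\widehat N_{t+\ell}-\widehat N_t\bigr)-\frac\ell2.$$
Its conditional mean $\bar F_i=\mathbb E[F_i\mid\tau]$ averages centered sums of $\ell$ calls, all lying in the $i$th window of length $2\ell$. This proves property 2 and gives $\mathbb E\bar F_i^2\le\ell/4$.

Reveal all transcripts and rewards before any certificate is requested. At any later stage, the observations from one task have likelihood ratio
$$1+2(2R-1)\langle\eta,\widetilde F\rangle$$
relative to $\eta=0$. Here $\widetilde F$ is $F$ with each unrevealed $wZ_{t,o}$ replaced by $1$.

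At $\eta=0$, a transcript and its reward therefore contribute information trace $4\sum_i\mathbb E\bar F_i^2\le m/2$. A new bit changes at most one coordinate of $\widetilde F$, by at most $|wZ_{t,o}-1|/\ell$. Its conditional information trace is at most $4w/\ell^2\le4/k$.

Tasks are independent, so the conditional law of a new bit depends only on the observations from its own task. There are finitely many such conditional laws, their number does not depend on $n$, and their informations are continuous near $\eta=0$. On a small fixed cube, the two contributions are thus at most $m$ and $5/k$.

The chain rule for Fisher information bounds the total by $nm+nkm\cdot5/k=6nm$, for every adaptive choice of certificates. Property 3 holds, and (A.14) proves the first term of (9).

The upper bounds in (10) follow by averaging $n$ independent estimates from Theorems 1 and 2. □

### A.5 OPTIMIZATION

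*Proof of Corollary 2.* Let $\Sigma=\sum_t\Phi_t(\operatorname{diag}\pi_t-\pi_t\pi_t^\top)\Phi_t^\top$. Each middle factor has norm at most $1/2$, so $\mathbb E\psi\psi^\top=\mathbb E\Sigma\preceq(L^2/2)I$. For affine logits,
$$\nabla^2J=\mathbb E[R\psi\psi^\top]-\mathbb E[R\Sigma].$$
Both terms lie between $0$ and $(L^2/2)I$, so $J$ is $(L^2/2)$-smooth.

We now apply the standard argument of Ghadimi & Lan (2013). Put $V=18L^2\sqrt{m\bar K}$. By Theorem 1, a step of size $\sigma$ increases $J$ in conditional expectation by at least $\sigma\|\nabla J\|^2-\sigma^2L^2V/4$. Since $0\le J\le1$, the average of $\mathbb E\|\nabla J\|^2$ over $n$ steps is at most $1/(\sigma n)+\sigma L^2V/4$. Taking $\sigma=2/(L\sqrt{nV})$ makes this $L\sqrt{V/n}\le\zeta^2$. □
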